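\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Universal approximation without biases]{An exact universal approximation criterion for neural networks without biases or with prescribed biases}
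\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Single-hidden-layer neural networks with free biases are universal approximators exactly when the activation function is not a polynomial. This criterion fails once the biases are removed. We find the criterion that replaces it, for bias-free networks and more generally for any prescribed set of biases, with bounded or unbounded weights. The only obstruction is that the even parts or the odd parts of the activation function around the biases are limits of sums of complex powers with a sparse set of exponents. The result holds in $L^p$ for every measurable and locally bounded activation function. It holds for uniform approximation whenever the activation function is continuous and H\"older continuous at the biases. Moreover, when universality fails and the weights are unrestricted, we compute the closure of the set of networks in every dimension.
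\end{abstract}

\maketitle

\section{Introduction}
\label{SecIntro}

A classical artificial neuron applies a non-linear activation function to an affine function of its input. The constant term of this affine function, the bias, is left out in many current architectures, among them image denoisers \cite{mohan20}, gated feed-forward layers \cite{shazeer20}, and large language models \cite{palm23}. The standard theorems on the expressive power of neural networks do not apply to such layers.

With free biases the theory is essentially complete. Cybenko~\cite{cybenko89} and Hornik et al.~\cite{hornik89} proved universality for sigmoidal activation functions, and Leshno et al.~\cite{leshno93} showed that a continuous activation function is universal if and only if it is not a polynomial (see also \cite{chen95,pinkus99}, and \cite{neufeld24} for non-compact domains). Leshno et al.~also pointed out that their theorem is false without biases, and referred to Dahmen and Micchelli~\cite{dahmen87} for a criterion in the case of entire activation functions. Sufficient conditions for restricted parameters were given by Stinchcombe and White~\cite{stinchcombe90}, Hornik~\cite{hornik93}, and Pinkus~\cite{pinkus99}, while Basri et al.~\cite{basri19} and Zhang et al.~\cite{zhang25} studied the limitations of bias-free ReLU networks. To our knowledge, the basic question has remained open: \emph{which activation functions are universal without biases?}

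In this paper, we answer this question for an arbitrary prescribed set of biases. The role of the polynomials is taken over by limits of linear combinations of the functions $t^\lambda (\log t)^j$ whose complex exponents satisfy the sparsity condition of Sz\'asz~\cite{szasz16}. We call these limits M\"untz functions. Bias-free networks are universal if and only if neither the even nor the odd part of the activation function is a M\"untz function (Theorem~\ref{ThmMain}). For the activation functions in common use, this just means that neither part is a polynomial on the half-line (Theorem~\ref{ThmPoly}). The $L^p$-version requires no regularity and no growth bound. The uniform version requires H\"older continuity at the biases, and it is false without such a condition (Proposition~\ref{PropSharp}).

Furthermore, we determine which functions can be approximated when universality fails (Theorem~\ref{ThmClosure}). The answer is given by the poles of a Mellin transform and an explicit rule for the spherical harmonics that accompany each pole.

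The proofs start from the duality argument of Cybenko~\cite{cybenko89}. Without biases, only dilations of the activation function are available. In logarithmic coordinates these become translations, but the annihilating measures then live on a half-line, so that Schwartz's theory of mean-periodic functions \cite{schwartz47} does not apply. We use instead the invariant subspace theorem of Beurling~\cite{beurling49} and Lax~\cite{lax59}, together with the idea of Douglas et al.~\cite{douglas70} that a failure of density forces a meromorphic continuation. Hardy spaces were applied to dilations by Beurling~\cite{beurling55} and to spans of complex powers by Agler and McCarthy~\cite{agler23}. Our main step is to show that the inner function attached to an activation function is a Blaschke product, up to an exponential factor that occurs only for bounded weights.

\subsection{Outline}

Section~\ref{SecUAT} states the criterion and its explicit forms. Section~\ref{SecClosure} describes the closure in the non-universal case. The proofs are collected in Section~\ref{SecProofs}.

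\subsection{Notation}

We write $\N := \{1,2,\dots\}$ and $\N_0 := \N \cup \{0\}$, and we fix the input dimension $m \in \N$. Function spaces and linear spans are taken over $\CC$. As activation functions are real-valued, the real statements follow by taking real parts.

The spaces $C(\R^m)$ and $L^p_{loc}(\R^m)$ carry the topologies of uniform convergence and of $L^p$-convergence on balls, respectively. For $\gamma > 0$, we denote by $C_\gamma(\R^m)$ the Banach space of all $f \in C(\R^m)$ such that $|f(x)|/(1+\|x\|)^\gamma$ vanishes at infinity, normed by the supremum of this quotient. Moreover, $\cY_\ell$ is the space of spherical harmonics of degree $\ell \in \N_0$ on the unit sphere $\Sph$. For $m=1$, only the degrees $0$ and $1$ occur.

In addition, $\cG$ denotes the space of Borel functions $g:(0,\infty) \to \CC$ that are bounded on bounded sets. For $g \in \cG$ and $c>0$, we define the dilation $g_c(t) := g(ct)$ and the truncated Mellin transform
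\[
Mg(s) := \int_0^1 g(t)\, t^{-s-1}\, dt, \qquad \re s < 0.
\]
A \emph{divisor} is a map $\nu:\CC \to \N_0$, i.e.~a set of points with multiplicities. If $Mg$ extends meromorphically to $\CC$, then $\nu_g(\lambda)$ denotes the order of its pole at $\lambda$, which is zero at regular points. In this case, $Mg_c(s) = c^s \big( Mg(s) + \int_1^c g(t) t^{-s-1} dt \big)$ has the same poles. For a family $\cS$ of such functions, we put $\nu_\cS := \sup_{g \in \cS} \nu_g$.

\section{Universal approximation with prescribed biases}
\label{SecUAT}

\begin{definition}
For $\sigma:\R \to \R$, a non-empty set $B \subseteq \R$, and $r \in (0,\infty]$, we denote by $\NN^\sigma_{B,r}$ the vector space of \emph{neural networks}
\[
\R^m \ni x \quad \mapsto \quad y_0 + \sum_{n=1}^N y_n\, \sigma\big(a_n^\top x + b_n\big)
\]
with $N \in \N$, scalars $y_0,\dots,y_N$, weights $a_n \in \R^m$ satisfying $\|a_n\| < r$, and biases $b_n \in B$. We abbreviate $\NN^\sigma_B := \NN^\sigma_{B,\infty}$. The networks are called \emph{bias-free} if $B = \{0\}$.
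\end{definition}

The output constant $y_0$ is included because otherwise all bias-free networks with $\sigma(0)=0$ would vanish at the origin.

\begin{assumption}
\label{Ass}
The function $\sigma$ is Borel measurable and bounded on bounded sets, and one of the following holds:
\begin{enumerate}[label={\upshape(\alph*)}]
\item\label{AssLp} $X = L^p_{loc}(\R^m)$ for some $p \in [1,\infty)$.
\item\label{AssC} $X = C(\R^m)$, $\sigma$ is continuous, and there is some $\alpha>0$ such that for every $b \in B$ we have $\sigma(b+t)-\sigma(b) = O(|t|^\alpha)$ as $t \to 0$.
\end{enumerate}
\end{assumption}

\subsection{The criterion}

For $b \in B$ and $t \geq 0$, we define the even and the odd part of $\sigma$ around $b$ by
\[
\sigma_b^+(t) := \frac{\sigma(b+t)+\sigma(b-t)}{2} - \sigma(b), \qquad \sigma_b^-(t) := \frac{\sigma(b+t)-\sigma(b-t)}{2},
\]
and we collect them in the two families $\cS^\pm := \{\sigma_b^\pm : b \in B\} \subseteq \cG$. Then
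\begin{equation}
\label{EqSplit}
\sigma(t+b) = \sigma(b) + \sigma_b^+(|t|) + \sgn(t)\,\sigma_b^-(|t|), \qquad t \in \R.
\end{equation}

\begin{definition}
\label{DefMuntz}
A divisor $\nu$ is \emph{thin} if it is supported in $\{\re \lambda \geq 0\}$ and
\[
\sum_{\lambda} \nu(\lambda)\, \frac{1+\re\lambda}{1+|\lambda|^2} < \infty.
\]
We put $E(\nu) := \{ t \mapsto t^\lambda (\log t)^j : \lambda \in \CC,\ j \in \N_0,\ j < \nu(\lambda) \}$. A family $\cS \subseteq \cG$ is \emph{locally M\"untz} if there are a thin divisor $\nu$ and some $\varepsilon>0$ such that every $g \in \cS$ lies in the closure of $\spn E(\nu)$ in $L^2(0,\varepsilon)$. It is \emph{M\"untz} if one thin divisor has this property for all $\varepsilon>0$. A function $g$ is \emph{M\"untz} if $\{g\}$ is.
\end{definition}

We can now state the main result, which is proved in Section~\ref{SecProofUAT}.

\begin{theorem}
\label{ThmMain}
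Let Assumption~\ref{Ass} hold.
\begin{enumerate}
\item $\NN^\sigma_B$ is dense in $X$ if and only if neither $\cS^+$ nor $\cS^-$ is M\"untz.
\item For $r<\infty$, $\NN^\sigma_{B,r}$ is dense in $X$ if and only if neither $\cS^+$ nor $\cS^-$ is locally M\"untz.
\end{enumerate}
\end{theorem}

In particular, universality depends neither on $m$ nor on $p$. The next result shows how to recognize M\"untz families. There is no need to search for the exponents, since they are the poles of the Mellin transform.

\begin{proposition}
\label{PropTest}
Let $g \in \cG$ and let $\cS \subseteq \cG$ be non-empty.
\begin{enumerate}
\item\label{Test1} The function $g$ is M\"untz if and only if $Mg$ extends meromorphically to $\CC$, $\nu_g$ is thin, and $\Pi \cdot Mg_c$ is bounded on $\{\re s > -1/2\}$ for every $c>0$. Here $\Pi$ is the Blaschke product of this half-plane with zero divisor $\nu_g$.
\item\label{Test2} The family $\cS$ is M\"untz if and only if all its members are M\"untz and $\nu_\cS$ is a thin divisor.
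\item\label{Test3} Two M\"untz functions that agree near $0$ agree almost everywhere.
\item\label{Test4} Suppose that every member of $\cS$ has an asymptotic power series $\sum_{n \in \N_0} c_n t^n$ as $t \downarrow 0$. Then $\cS$ is M\"untz if and only if there is a set $\Lambda \subseteq \N_0$ with $\sum_{n \in \Lambda} (1+n)^{-1} < \infty$ such that every member of $\cS$ agrees almost everywhere with an entire function of the form $\sum_{n \in \Lambda} c_n t^n$.
\end{enumerate}
\end{proposition}

\subsection{Activation functions of polynomial growth}

If the smoothness of $\sigma$ at the biases matches its growth, then the criterion becomes elementary and extends to the whole space. For $k=1$, the following theorem covers every Lipschitz function with one-sided derivatives at the biases.

\begin{theorem}
\label{ThmPoly}
Let $k \in \N$ and let $\sigma \in C(\R)$ satisfy $\sigma(t) = O(|t|^k)$ as $|t| \to \infty$. Assume that for every $b \in B$ there are polynomials $P_\pm$ with $\sigma(b \pm t) = P_\pm(t) + o(t^k)$ as $t \downarrow 0$. Then the following are equivalent:
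\begin{enumerate}
\item\label{Poly1} Each of $\cS^+$ and $\cS^-$ contains a function that is not a polynomial on $(0,\infty)$.
\item\label{Poly2} $\NN^\sigma_B$ is dense in $C_\gamma(\R^m)$ for every $\gamma>k$.
\item\label{Poly3} $\NN^\sigma_B$ is dense in $C(\R^m)$.
\end{enumerate}
\end{theorem}

Outside this class, polynomials are not the only obstruction, and complex exponents do occur.

\begin{example}
\label{ExExotic}
Let $B=\{0\}$ and $X = L^p_{loc}(\R^m)$. In each of the following cases, neither $\sigma_0^+$ nor $\sigma_0^-$ is a polynomial.
\begin{enumerate}[label={\upshape(\alph*)}]
\item Let $\sigma$ be the ReLU function followed by rounding to a binary floating-point format with unlimited exponent range. Then $\NN^\sigma_B$ is not dense. The same conclusion holds whenever $\sigma(2t)=2\sigma(t)$ for all $t \in \R$.
\item For the fixed-point rounding $\sigma(t) = \lfloor \max(t,0) \rfloor$, the set $\NN^\sigma_B$ is dense.
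\item For the monotone Lipschitz function given by $\sigma(t) = t(2+\sin\log t)$ for $t>0$ and $\sigma(t)=0$ for $t \leq 0$, the set $\NN^\sigma_B$ is not dense.
\item For the entire function $\sigma(t) = \sum_{n \in \N} t^{n^2}/(n^2)!$, the set $\NN^\sigma_B$ is not dense.
\end{enumerate}
\end{example}

\begin{remark}
Theorems~\ref{ThmMain} and \ref{ThmPoly} compare with earlier results as follows.
\begin{enumerate}
\item Free biases: Leshno et al.~\cite{leshno93}, Chen and Chen~\cite{chen95}, and Pinkus~\cite{pinkus99} give the criterion for $B=\R$, and Neufeld and Schmocker~\cite{neufeld24} prove density in weighted spaces for $B=\R$.
\item Restricted biases: Hornik~\cite{hornik93} and Pinkus~\cite[Section~3]{pinkus99} give sufficient conditions. Typical ones are that $B$ contains an interval on which $\sigma$ is not a polynomial, or a point near which $\sigma$ is smooth and at which no derivative vanishes.
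\item No biases: Dahmen and Micchelli~\cite{dahmen87} treat entire functions (see \cite{leshno93}), and Basri et al.~\cite{basri19} and Zhang et al.~\cite{zhang25} treat the ReLU function.
\end{enumerate}
What is new here is a necessary and sufficient condition for every bias set, without analyticity or homogeneity.
\end{remark}

One case is not covered by Theorem~\ref{ThmMain}, namely uniform approximation without the H\"older condition in Assumption~\ref{Ass}~\ref{AssC}. This case contains the M\"untz problem in $C[0,1]$ for complex exponents that approach the imaginary axis, for which we know of no explicit solution.

\begin{proposition}
\label{PropSharp}
Let $(\lambda_n)_{n \in \N}$ be a bounded sequence of distinct complex numbers that is closed under conjugation and satisfies $0 < \re\lambda_n \to 0$. Let $w_n>0$ be summable and equal on conjugate pairs. Define $\sigma \in C(\R)$ by $\sigma(t) := \sum_n w_n t^{\lambda_n}$ for $t>0$ and $\sigma(t):=0$ for $t \leq 0$, and let $m=1$. Then $\NN^\sigma_{\{0\}}$ is dense in $L^p_{loc}(\R)$ for every $p \in [1,\infty)$. It is dense in $C(\R)$ if and only if $1,t^{\lambda_1},t^{\lambda_2},\dots$ span a dense subspace of $C[0,1]$.
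\end{proposition}

For $\lambda_n = n^{-2}$, the last condition fails because $\sum_n \lambda_n/(1+\lambda_n^2)<\infty$ (see \cite[Section~4.2]{borwein95}). Hence the H\"older condition cannot be dropped from Theorem~\ref{ThmMain}.

\section{Closure in the non-universal case}
\label{SecClosure}

In this section, we identify the functions that can be approximated by $\NN^\sigma_B$. We write $X^+$ and $X^-$ for the even and the odd functions in $X$. The proofs are given in Section~\ref{SecProofClosure}.

\begin{theorem}
\label{ThmClosure}
Let Assumption~\ref{Ass} hold. Then the closure of $\NN^\sigma_B$ in $X$ equals $\CC + V^+ + V^-$, where for each sign the space $V^\pm$ is given as follows. If $\cS^\pm$ is not M\"untz, then $V^\pm = X^\pm$. If $\cS^\pm$ is M\"untz, then $V^\pm$ is the closed span of the functions
\[
x \quad \mapsto \quad \|x\|^\lambda \big(\log\|x\|\big)^j\, Y\big(x/\|x\|\big),
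\]
where $\lambda \in \CC$, $Y \in \cY_\ell$ with $(-1)^\ell = \pm 1$, and $j \in \N_0$ satisfies
\begin{equation}
\label{EqRule}
j < \begin{cases} \nu_{\cS^\pm}(\lambda) - 1, & \text{if } \ell-\lambda \in \{2,4,6,\dots\}, \\ \nu_{\cS^\pm}(\lambda), & \text{otherwise.} \end{cases}
\end{equation}
\end{theorem}

\begin{example}
\label{ExTable}
The table gives the closure of the bias-free networks in $C(\R^m)$, up to additive constants. Homogeneous means positively homogeneous.
\begin{center}
\upshape
\begin{tabular}{l|ll|l}
Activation & $\sigma_0^+(t)$ & $\sigma_0^-(t)$ & Closure \\ \hline
ReLU & $t/2$ & $t/2$ & even $1$-homogeneous $+$ linear \\
Squared ReLU & $t^2/2$ & $t^2/2$ & quadratic forms $+$ odd $2$-homogeneous \\
GELU, SiLU, softplus & non-polynomial & $t/2$ & even $+$ linear \\
Sigmoid, $\tanh$ & $0$ & non-polynomial & odd \\
ELU & $(t-1+e^{-t})/2$ & $(t+1-e^{-t})/2$ & all of $C(\R^m)$ \\
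ReLU6 & $\min(t,6)/2$ & $\min(t,6)/2$ & all of $C(\R^m)$ \\ \hline
\end{tabular}
\end{center}
Moreover, let $\sigma$ be GELU or SiLU. Then the closure of the gated networks $x \mapsto y_0 + \sum_n (v_n^\top x)\, \sigma(a_n^\top x)$ of \cite{shazeer20} consists of the sums of a constant, a quadratic form, and an odd continuous function.
\end{example}

The rows for powers of the ReLU function agree with the known spherical harmonic expansions \cite{bach17,basri19}, and the rows for analytic activation functions can also be obtained from M\"untz's theorem.

\section{Proofs}
\label{SecProofs}

\subsection{Auxiliary results on spans of dilations}

Let $H^2$ and $H^\infty$ be the Hardy spaces of $\{\re s>0\}$, whose elements are identified with their boundary values on $i\R$. We write $\widehat{k}(s) := \int k(v) e^{-sv} dv$. We use the following classical facts (see \cite{hoffman62,koosis98}).
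\begin{enumerate}[label={(H\arabic*)}]
\item\label{H1} A function $k \in L^2(\R)$ vanishes a.e.~on $(-\infty,0)$ if and only if $\widehat{k} \in H^2$. A bounded function on $i\R$ multiplies $H^2$ into itself if and only if it belongs to $H^\infty$.
\item\label{H2} The zeros of a non-zero function in $H^2$ satisfy the Blaschke condition $\sum \re\lambda/(1+|\lambda|^2) < \infty$. Every divisor in $\{\re s>0\}$ with this property is the zero divisor of a Blaschke product $\Pi$, and $\Pi H^2$ consists of the functions in $H^2$ that vanish on it.
\item\label{H3} Every inner function is, up to a constant, a product $e^{-\tau s}\,\Pi(s)\, S_\rho(s)$. Here $\tau \geq 0$, $\Pi$ is a Blaschke product, $\rho$ is a locally finite positive singular measure on $\R$, and $S_\rho$ is inner with $|S_\rho(x+iy)| = \exp\big( -\int \frac{x}{x^2+(y-w)^2}\, \rho(dw) \big)$.
\item\label{H4} If $I \neq \{0\}$ is a closed subspace of $L^2(0,\infty)$ that is invariant under right translations, then $\widehat{I} = \Theta H^2$ for an inner function $\Theta$ (see \cite{lax59}).
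\item\label{H5} A bounded holomorphic function on a strip is zero if its non-tangential limits vanish a.e.~on one boundary line.
\end{enumerate}

We begin with the usual construction of an annihilator for a sparse set of powers.

\begin{lemma}
\label{LemAnn}
Let $\nu$ be a thin divisor and let $A \geq 0$. Then there is a non-zero function $f \in L^\infty(0,1)$ with $|f(t)| \leq C t^A$ and the following property: if $\varepsilon>0$ and $g$ lies in the closure of $\spn E(\nu)$ in $L^2(0,\varepsilon)$, then $\int_0^1 f(t) g_c(t)\, dt = 0$ for all $c \in (0,\varepsilon]$.
\end{lemma}
\begin{proof}
Put $a := A+1$. Since $\nu$ is thin, the points $\lambda+a$ with multiplicities $\nu(\lambda)$ satisfy the Blaschke condition. Let $\Pi$ be their Blaschke product. By \ref{H1}, we have $\Pi(s)/(1+s)^2 = \widehat{k}(s)$ for a non-zero $k \in L^2(0,\infty)$. This $k$ is bounded because $\widehat{k}$ is integrable on $i\R$. The function $f(t) := t^A k(-\log t)$ satisfies
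\[
\int_0^1 f(t)\, t^s\, dt = \widehat{k}(s+a), \qquad \re s > -a.
\]
Differentiating in $s$ shows that $f$ annihilates $E(\nu)$. Finally, $\spn E(\nu)$ is invariant under dilations, so for $c \leq \varepsilon$ the function $g_c$ lies in its closure in $L^2(0,1)$.
\end{proof}

The next proposition is the core of the paper. We state it in logarithmic coordinates.

\begin{proposition}
\label{PropCore}
Let $\delta>0$ and $T_0 \in (-\infty,\infty]$. Let $G:\R \to \CC$ be a Borel function with $\sup_{u \leq T} e^{-\delta u}|G(u)| < \infty$ for all $T \in \R$. Define
\[
I := \big\{ k \in L^2(0,\infty) : k * G = 0 \text{ on } (-\infty,T_0) \big\}, \qquad F_T(s) := \int_{-\infty}^0 G(u+T)\, e^{-su}\, du,
\]
where $T \in \R$ and $\re s<\delta$.
\begin{enumerate}
\item\label{Core1} An inner function $\Theta$ satisfies $\Theta H^2 \subseteq \widehat{I}$ if and only if $\Theta F_T|_{i\R} \in H^\infty$ for all $T<T_0$.
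\item\label{Core2} If $I \neq \{0\}$, then every $F_T$ extends meromorphically to $\CC$, with a pole divisor that does not depend on $T$. Moreover, $\widehat{I} = e^{-\tau s}\,\Pi H^2$, where $\tau \geq 0$ and $\Pi$ is the Blaschke product of this divisor, and $e^{-\tau s}\,\Pi F_T$ is bounded on $\{\re s>0\}$ for all $T<T_0$. If $T_0=\infty$, then $\tau=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $G^T(u) := G(u+T)\mathbf{1}_{\{u<0\}}$, so that $G^T \in L^1(\R) \cap L^2(\R)$ and $\widehat{G^T}=F_T$. For $k \in L^2(0,\infty)$ and $u<0$, we have $(k*G^T)(u) = (k*G)(u+T)$. In particular, $(k*G)(u)$ is continuous both in $u$ and in $k$. By \ref{H1}, it follows that $k \in I$ if and only if $\widehat{k}F_T|_{i\R} \in H^2$ for all $T<T_0$. Since $F_T$ is bounded on $i\R$, the second part of \ref{H1} gives \ref{Core1}.

For \ref{Core2}, note that $I$ is closed and invariant under right translations. Hence $\widehat{I}=\Theta H^2$ with $\Theta = e^{-\tau s}\,\Pi S_\rho$, by \ref{H4} and \ref{H3}. By \ref{Core1}, for each $T<T_0$ there is some $A_T \in H^\infty$ with boundary values $\Theta F_T$. We record the following minimality property:
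\begin{equation}
\label{EqMin}
\text{if $\Theta_1$ is an inner factor of $\Theta$ and $A_T/\Theta_1 \in H^\infty$ for all $T<T_0$, then $\Theta_1$ is constant.}
\end{equation}
Indeed, in this case \ref{Core1} gives $(\Theta/\Theta_1)H^2 \subseteq \Theta H^2$, i.e.~$H^2 \subseteq \Theta_1 H^2$.

\emph{Step 1: continuation.} Let $T<T_0$. The function $F_T$ is holomorphic on $\{\re s<\delta\}$ and bounded on $\{\re s \leq \delta/2\}$. Applying \ref{H5} to $A_T-\Theta F_T$ on the strip $\{0<\re s<\delta/2\}$ and then the identity theorem, we obtain
\begin{equation}
\label{EqStrip}
A_T(s) = \Theta(s) F_T(s), \qquad 0<\re s<\delta.
\end{equation}
Thus $A_T/\Theta$ continues $F_T$ meromorphically to $\CC$. Moreover, for every $T \in \R$,
\[
F_T(s) = e^{sT}\Big( F_0(s) + \int_0^T G(u)\, e^{-su}\, du \Big),
\]
and the last integral is entire. Hence all $F_T$ are meromorphic on $\CC$ and have the same pole divisor, which is dominated by the zero divisor of $\Pi$.

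\emph{Step 2: the zeros of $\Pi$ are the poles.} Suppose that the multiplicity of a zero $\lambda$ of $\Pi$ exceeds the pole order at $\lambda$. Then $A_T(\lambda)=0$ for all $T<T_0$, so all $A_T$ are divisible in $H^\infty$ by the Blaschke factor at $\lambda$. This contradicts \eqref{EqMin}.

\emph{Step 3: there is no singular factor.} Let $J$ be a bounded interval and let $\Theta_1$ be the singular inner function of the restriction of $\rho$ to $J$. For $\re s \geq \delta/2$, we have $|\Theta_1(s)| \geq e^{-2\rho(J)/\delta}$ by \ref{H3}, so $A_T/\Theta_1$ is bounded there. For $0<\re s \leq \delta/2$, the identity \eqref{EqStrip} gives $|A_T/\Theta_1| \leq |F_T|$, which is bounded as well. Hence $A_T/\Theta_1 \in H^\infty$ for all $T<T_0$, and \eqref{EqMin} yields $\rho(J)=0$. As $J$ was arbitrary, $\rho=0$.

\emph{Step 4: the exponential factor.} Let $T_0=\infty$ and $\widehat{k} \in \Pi H^2$. Then $k(\cdot-\tau) \in I$, so $(k*G)(\cdot-\tau)$ vanishes on $\R$, and hence $k \in I$. Thus $\Pi H^2 \subseteq e^{-\tau s}\,\Pi H^2$, which forces $\tau=0$.
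\end{proof}

We now return to dilations. For $\beta \in (-1/2,0]$, let $\cA_\beta$ be the space of complex Borel measures $\mu$ on $(0,1]$ with $\int t^\beta\, |\mu|(dt)<\infty$, and write $\langle \mu,g \rangle := \int g\, d\mu$. Then $f\,dt \in \cA_\beta$ for every $f \in L^2(0,1)$. For $g \in \cG$, the map $c \mapsto \langle \mu,g_c \rangle$ is continuous if $g$ is continuous or if $\mu$ is absolutely continuous.

\begin{proposition}
\label{PropDil}
Let $\alpha \geq 0$ and $\beta \in (-1/2,0]$ satisfy $\beta<\alpha$, and let $c_0 \in (0,\infty]$. Let $\cS \subseteq \cG$ consist of functions that are $O(t^\alpha)$ as $t \downarrow 0$. Suppose that some non-zero $\mu_0 \in \cA_\beta$ satisfies $\langle \mu_0,g_c \rangle=0$ for all $g \in \cS$ and $c<c_0$. Then there is some $c_1 \in (0,\infty]$, with $c_1=\infty$ if $c_0=\infty$, such that the following holds for every $g \in \cS$:
\begin{enumerate}
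\item\label{Dil1} $Mg$ extends meromorphically to $\CC$. The divisor $\nu_\cS$ is thin and supported in $\{\re\lambda \geq \alpha\}$.
\item\label{Dil2} If $\mu \in \cA_\beta$ annihilates $g_c$ for all $c<c_0$, then it annihilates $E(\nu_g)$. If $\mu \in \cA_\beta$ annihilates $E(\nu_g)$, then it annihilates $g_c$ for a.e.~$c<c_1$.
\item\label{Dil3} For every $\varepsilon<c_1$, the function $g$ lies in the closure of $\spn E(\nu_g)$ in $L^2(0,\varepsilon)$.
\end{enumerate}
In particular, $\cS$ is locally M\"untz, and it is M\"untz if $c_0=\infty$.
\end{proposition}
\begin{proof}
For $g \in \cS$, we apply Proposition~\ref{PropCore} to $G(u) := e^{-\beta u} g(e^u)$ with $\delta := \alpha-\beta$ and $T_0 := \log c_0$, and we call the resulting subspace $I_g$. Note that $F_0(s)=Mg(s+\beta)$.

For $\mu \in \cA_\beta$, let $\widetilde\mu$ be the image of $t^\beta \mu(dt)$ under $t \mapsto -\log t$, which is a finite measure on $[0,\infty)$. Let $k_\mu \in L^2(0,\infty)$ be the convolution of $\widetilde\mu$ with $v \mapsto e^{-v}\mathbf{1}_{\{v>0\}}$. Since $(\widetilde\mu * G)(w) = e^{-\beta w}\langle \mu,g_{e^w} \rangle$, Fubini's theorem gives
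\begin{equation}
\label{EqKmu}
\widehat{k_\mu}(s) = \frac{1}{1+s}\int t^{s+\beta}\, \mu(dt), \qquad (k_\mu * G)(u) = e^{-u}\int_{-\infty}^u e^{(1-\beta)w}\, \langle \mu,g_{e^w} \rangle\, dw.
\end{equation}
Hence $k_{\mu_0}$ is a non-zero element of every $I_g$. By Proposition~\ref{PropCore}, $Mg$ is meromorphic on $\CC$ and $\widehat{I_g} = e^{-\tau_g s}\,\Pi_g H^2$, where $\Pi_g$ has a zero of order $\nu_g(\lambda)$ at $\lambda-\beta$.

For \ref{Dil1}, the bound on $g$ shows that $Mg$ is holomorphic on $\{\re s<\alpha\}$. All $\Pi_g$ divide the same non-zero function $\widehat{k_{\mu_0}} \in H^2$, so \ref{H2} yields
\[
\sum_\lambda \nu_\cS(\lambda)\, \frac{\re\lambda-\beta}{1+|\lambda-\beta|^2} < \infty.
\]
For $\re\lambda \geq \alpha$, we have $\re\lambda-\beta \geq \min(\delta,1)(1+\re\lambda)/(1+\alpha)$ and $1+|\lambda-\beta|^2 \leq 2(1+|\lambda|^2)$. Thus $\nu_\cS$ is thin.

For \ref{Dil2}, the first identity in \eqref{EqKmu} and \ref{H2} show that $\mu$ annihilates $E(\nu_g)$ if and only if $\widehat{k_\mu} \in \Pi_g H^2$. If $\mu$ annihilates $g_c$ for all $c<c_0$, then $k_\mu \in I_g$, which proves the first claim. Next, let $\tau<\infty$ be the left endpoint of the support of $k_{\mu_0}$. Then $\tau_g \leq \tau$ for all $g \in \cS$, and we put $c_1 := c_0 e^{-\tau}$. If $\widehat{k_\mu} \in \Pi_g H^2$, then $k_\mu(\cdot-\tau) \in I_g$, so $k_\mu * G$ vanishes on $(-\infty,T_0-\tau)$. The second identity in \eqref{EqKmu} now gives $\langle \mu,g_c \rangle=0$ for a.e.~$c<c_1$.

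For \ref{Dil3}, let $\varepsilon<c_1$. By \ref{Dil2} and continuity in $c$, every $f \in L^2(0,1)$ that annihilates $E(\nu_g)$ also annihilates $g_\varepsilon$. Hence $g_\varepsilon$ lies in the closure of $\spn E(\nu_g)$ in $L^2(0,1)$, and rescaling gives the claim.
\end{proof}

\subsection{Proof of results in Section~\ref{SecUAT}}
\label{SecProofUAT}

We use the following one-dimensional spaces, for $R>0$.
\begin{itemize}
\item Under Assumption~\ref{Ass}~\ref{AssLp}, let $X_R := L^p(0,R)$, $\alpha := 0$, and $\beta := -1/(4p)$.
\item Under Assumption~\ref{Ass}~\ref{AssC}, let $X_R := \{h \in C[0,R] : h(0)=0\}$, let $\alpha$ be the H\"older exponent, and let $\beta := 0$.
\end{itemize}
In both cases, the members of $\cS^\pm$ are $O(t^\alpha)$ as $t \downarrow 0$, and every continuous linear functional on $X_1$ is given by a measure $\mu \in \cA_\beta$. In case \ref{AssLp}, this follows from H\"older's inequality, and $\mu$ is absolutely continuous.

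For a function $h$ on $[0,\infty)$ with $h(0)=0$ and for $\omega \in \Sph$, we define the ridge functions
\[
h^+_\omega(x) := h\big(|\omega^\top x|\big), \qquad h^-_\omega(x) := \sgn(\omega^\top x)\, h\big(|\omega^\top x|\big).
\]
By \eqref{EqSplit} and the definition of $\sigma_b^\pm$, we have
\begin{equation}
\label{EqSpan}
\NN^\sigma_{B,r} = \CC + W^+ + W^-, \qquad W^\pm := \spn\big\{ (g_c)^\pm_\omega : g \in \cS^\pm,\ 0<c<r,\ \omega \in \Sph \big\}.
\end{equation}
Convergence of the profiles $h$ in $X_R$ implies convergence of the ridge functions $h^\pm_\omega$ on the ball of radius $R$, in $L^p$ or uniformly, respectively.

\subsubsection{Proof of Theorem~\ref{ThmMain}}

\begin{proof}
We treat both parts together. Call a family \emph{exceptional} if it is M\"untz in the case $r=\infty$, and if it is locally M\"untz in the case $r<\infty$.

For sufficiency, we show that $W^\pm$ is dense in $X^\pm$ whenever $\cS^\pm$ is not exceptional. Fix $R>0$, and suppose that the functions $g_c$ with $g \in \cS^\pm$ and $c<r$ do not span a dense subspace of $X_R$. After rescaling, the functions $g_c$ with $c<rR$ do not span a dense subspace of $X_1$. By the Hahn-Banach theorem, they are annihilated by a non-zero $\mu_0 \in \cA_\beta$. Proposition~\ref{PropDil} with $c_0 := rR$ then shows that $\cS^\pm$ is exceptional, which is a contradiction.

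Hence the span is dense in every $X_R$. Consequently, for all $\xi \in \R^m$, the closure of $W^+$ contains $\cos(\xi^\top x)-1$ in the even case, and the closure of $W^-$ contains $\sin(\xi^\top x)$ in the odd case. Trigonometric polynomials are dense in $X$ by the Stone-Weierstrass theorem. Taking even and odd parts, we obtain the required density, where in the even case the constants are to be added:
\begin{equation}
\label{EqParityDense}
\overline{\CC+W^+} = X^+ \ \text{ if $\cS^+$ is not exceptional}, \qquad \overline{W^-} = X^- \ \text{ if $\cS^-$ is not exceptional}.
\end{equation}
Together with \eqref{EqSpan}, this proves sufficiency.

For necessity, suppose that $\cS^+$ or $\cS^-$ is exceptional, with thin divisor $\nu$ and radius $\varepsilon$. We may assume that $\nu(0) \geq 1$. Take $f$ from Lemma~\ref{LemAnn} with $A := m-1$. Let $Y(\omega) := 1$ if the exceptional family is $\cS^+$, and $Y(\omega) := \omega_1$ if it is $\cS^-$. Then
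\[
\Phi(x) := f(\|x\|)\, \|x\|^{1-m}\, Y\big(x/\|x\|\big)\, \mathbf{1}_{\{0<\|x\|<1\}}
\]
is non-zero, bounded, and compactly supported, so it defines a non-zero continuous functional on $X$. In both cases $\int \Phi\, dx=0$. For $\|a\| \leq \varepsilon$ and $b \in B$, polar coordinates give
\[
\int_{\R^m} \Phi(x)\, \sigma(a^\top x+b)\, dx = \int_{\Sph} Y(\omega) \int_0^1 f(t)\, \sigma\big(t\, a^\top\omega + b\big)\, dt\, d\omega.
\]
We insert \eqref{EqSplit}. The constant term contributes zero. The term from the exceptional family has a vanishing inner integral by Lemma~\ref{LemAnn}. The remaining term has the opposite parity to $Y$ and integrates to zero over the sphere.

If $r=\infty$, the same $\Phi$ works for every $\varepsilon$, so it annihilates $\NN^\sigma_B$. If $r<\infty$, then $x \mapsto \Phi(rx/\varepsilon)$ annihilates $\NN^\sigma_{B,r}$. In either case the networks are not dense.
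\end{proof}

\subsubsection{Proof of Proposition~\ref{PropTest}}

\begin{proof}
If $\cS$ is M\"untz, then Lemma~\ref{LemAnn} provides a common annihilator of all dilations of its members. Thus Proposition~\ref{PropDil} applies with $\alpha=0$, $\beta=-1/4$, and $c_0=\infty$. It shows that $\nu_\cS$ is thin and that
\begin{equation}
\label{EqOwn}
\text{every $g \in \cS$ lies in the closure of $\spn E(\nu_g)$ in $L^2(0,\varepsilon)$, for all $\varepsilon>0$.}
\end{equation}
This gives necessity in \ref{Test2}. Sufficiency follows by applying \eqref{EqOwn} to each member separately.

For \ref{Test1}, we use Proposition~\ref{PropCore} with $G(u) := e^{u/2}g(e^u)$, $\delta := 1/2$, and $T_0 := \infty$. Then $F_T(s) = e^{T/2} Mg_{e^T}(s-1/2)$. The formula $f(t) = t^{-1/2}k(-\log t)$ identifies $I$ with the space of all $f \in L^2(0,1)$ that annihilate every $g_c$. By Lemma~\ref{LemAnn} and Proposition~\ref{PropDil}, the function $g$ is therefore M\"untz if and only if $I \neq \{0\}$. The stated conditions imply $I \neq \{0\}$ by Proposition~\ref{PropCore}~\ref{Core1}. Conversely, if $g$ is M\"untz, then $\nu_g$ is thin, and the boundedness follows from Proposition~\ref{PropCore}~\ref{Core2}.

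For \ref{Test3}, a sum of two thin divisors is thin, so the difference $g$ of the two functions is M\"untz. Since $g$ vanishes near $0$, the function $Mg$ is entire. Hence $E(\nu_g)$ is empty, and \eqref{EqOwn} gives $g=0$ a.e.

For \ref{Test4}, sufficiency is clear. For necessity, let $g \in \cS$ satisfy $g(t) = \sum_{n<N} c_n t^n + O(t^N)$ for every $N$. Then $Mg(s) - \sum_{n<N} c_n/(n-s)$ is holomorphic on $\{\re s<N\}$. Thus $\nu_\cS$ is the indicator function of a set $\Lambda \subseteq \N_0$, and thinness means that $\sum_{n \in \Lambda}(1+n)^{-1}<\infty$. By \eqref{EqOwn}, the primitive $t \mapsto \int_0^t g$ is, on every interval $[0,R]$, a uniform limit of linear combinations of the powers $t^{n+1}$ with $n \in \Lambda$. By the theorem of Clarkson and Erd\H{o}s~\cite{clarkson43}, such a limit is on $[0,R)$ the sum of a power series containing only these powers. As $R$ is arbitrary, the series is entire, and differentiation completes the proof.
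\end{proof}

\subsubsection{Proof of Theorem~\ref{ThmPoly}}

We combine duality in a weighted space with the distributional form of Wiener's Tauberian theorem, as Neufeld and Schmocker~\cite{neufeld24} do for free biases. Here the argument takes place on the multiplicative group. The form that we need is the following (see \cite{korevaar65} and \cite[Theorem~9.3]{rudin91}): if $K \in L^1(\R)$, $H \in L^\infty(\R)$, and $K*H=0$, then the Fourier transform of $H$ is supported in the zero set of the Fourier transform of $K$.

\begin{lemma}
\label{LemTauber}
Let $k \in \N$ and $\gamma>k$. Let $g \in C[0,\infty)$ satisfy $g(t)=O(t^k)$ as $t \to \infty$ and $g(t)=P(t)+o(t^k)$ as $t \downarrow 0$, for some polynomial $P$. Suppose that $g$ is not a polynomial. If $\mu$ is a complex measure on $(0,\infty)$ with $\int (1+t)^\gamma\, |\mu|(dt)<\infty$ and $\int g_c\, d\mu=0$ for all $c>0$, then $\mu=0$. In particular, $g$ is not M\"untz.
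\end{lemma}
\begin{proof}
We may assume that $\deg P \leq k$. Then $h := g-P$ satisfies $|h(t)| \leq Ct^k$ for all $t>0$. By dominated convergence,
\[
\int P(ct)\, \mu(dt) = -\int h(ct)\, \mu(dt) = o(c^k), \qquad c \downarrow 0.
\]
The left-hand side is a polynomial in $c$ of degree at most $k$, so it is zero. Hence $\int h_c\, d\mu=0$ for all $c>0$.

The function $H(u) := e^{-ku}h(e^u)$ is bounded, continuous, and non-zero, and it tends to zero as $u \to -\infty$. The image $\widetilde\mu$ of $t^k\mu(dt)$ under $t \mapsto -\log t$ satisfies $\widetilde\mu * H=0$. Suppose that $\mu \neq 0$. The Fourier transform of $\widetilde\mu$ is $\xi \mapsto \int t^{k+i\xi}\mu(dt)$, and $s \mapsto \int t^s\mu(dt)$ is holomorphic on $\{0<\re s<\gamma\}$. Hence this Fourier transform has only isolated zeros. Applying the Tauberian theorem to the convolution $K$ of $\widetilde\mu$ with a Gaussian, we see that the Fourier transform of $H$ has discrete support.

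As $H \neq 0$, this support contains a point $\xi_0$. Choose a Schwartz function $\psi$ whose Fourier transform equals $1$ near $\xi_0$ and is supported in a small neighborhood of $\xi_0$. Then the Fourier transform of $\psi * H$ has support $\{\xi_0\}$, so $(\psi * H)(u) = Q(u)e^{i\xi_0 u}$ for a non-zero polynomial $Q$. However, $(\psi * H)(u) \to 0$ as $u \to -\infty$ by dominated convergence. This contradiction shows that $\mu=0$. The last claim now follows from Lemma~\ref{LemAnn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmPoly}]
Assume \ref{Poly1}. Division by the weight maps $C_\gamma(\R^m)$ isometrically onto $C_0(\R^m)$. Hence every continuous functional on $C_\gamma(\R^m)$ is a complex measure $\eta$ with $\int (1+\|x\|)^\gamma\, |\eta|(dx)<\infty$. Suppose that $\eta$ annihilates $\NN^\sigma_B$. For $\omega \in \Sph$, let $\eta_\omega$ be the image of $\eta$ under $x \mapsto \omega^\top x$, and put $\mu^\pm(D) := \eta_\omega(D) \pm \eta_\omega(-D)$ for Borel sets $D \subseteq (0,\infty)$.

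By \eqref{EqSpan}, $\mu^\pm$ annihilates all dilations of the members of $\cS^\pm$, so Lemma~\ref{LemTauber} gives $\mu^+=\mu^-=0$. Thus $\eta_\omega$ is concentrated at $0$. Its total mass is zero because $\eta$ annihilates the constants. Hence $\eta_\omega=0$ for all $\omega$, the Fourier transform of $\eta$ vanishes, and $\eta=0$. The Hahn-Banach theorem yields \ref{Poly2}.

Next, \ref{Poly2} implies \ref{Poly3}, since $C_\gamma(\R^m)$ contains all compactly supported continuous functions. Finally, if \ref{Poly1} fails, then one of the two families consists of polynomials, whose degrees are at most $k$ by the growth bound. This family is M\"untz. As Assumption~\ref{Ass}~\ref{AssC} holds with $\alpha=1$, Theorem~\ref{ThmMain} shows that \ref{Poly3} fails.
\end{proof}

\subsubsection{Proof of Example~\ref{ExExotic} and Proposition~\ref{PropSharp}}

\begin{proof}[Proof of Example~\ref{ExExotic}]
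In (a), we have $\sigma(2t)=2\sigma(t)$. Hence $\sigma_0^-(t) = t\,Q(\log t)$ for a bounded function $Q$ of period $\log 2$. The Fourier series of $Q$ converges in $L^2$ on each period. Summing over the dyadic subintervals of $(0,\varepsilon)$ shows that $\sigma_0^-$ is a limit in $L^2(0,\varepsilon)$ of linear combinations of the powers $t^{1+2\pi i n/\log 2}$ with $n \in \mathbb{Z}$. These exponents form a thin divisor.

In (b), both parts are non-zero and vanish near $0$, so they are not M\"untz by Proposition~\ref{PropTest}~\ref{Test3}. In (c), both parts are linear combinations of $t$ and $t^{1 \pm i}$. In (d), the exponents $n^2$ form a thin divisor. In each case, Theorem~\ref{ThmMain} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropSharp}]
For any absolutely summable sequence $(z_n)$, the function $\sum_n z_n t^{\lambda_n}$ has the Mellin transform $\sum_n z_n/(\lambda_n-s)$. This series is holomorphic on the complement of the closure of $\{\lambda_n\}$, which is connected. Each $\lambda_n$ is an isolated singularity with residue $-z_n$.

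Taking $z_n=w_n$, we find infinitely many poles in a bounded set. Hence the Mellin transform of $g := \sigma|_{(0,\infty)} = 2\sigma_0^\pm$ has no meromorphic extension to $\CC$. By Proposition~\ref{PropTest}~\ref{Test1} and Theorem~\ref{ThmMain}, the networks are dense in $L^p_{loc}(\R)$.

Next, let $\mu$ be a complex measure on $(0,1]$ and take $z_n := w_n\langle \mu,t^{\lambda_n} \rangle$. Then $\langle \mu,g_c \rangle = \sum_n z_n c^{\lambda_n}$, and by the first paragraph this vanishes for all $c>0$ if and only if all $z_n$ vanish. Hence the dilations of $g$ and the powers $t^{\lambda_n}$ have the same closed span in $\{h \in C[0,1] : h(0)=0\}$. The claim follows from \eqref{EqSpan} and rescaling.
\end{proof}

\subsection{Proof of results in Section~\ref{SecClosure}}
\label{SecProofClosure}

\begin{proof}[Proof of Theorem~\ref{ThmClosure}]
The projections onto $X^\pm$ are continuous. Hence \eqref{EqSpan} with $r=\infty$ shows that the closure of $\NN^\sigma_B$ is $\CC + \overline{W^+} + \overline{W^-}$. A family that is not M\"untz is dealt with by \eqref{EqParityDense}.

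Now fix a sign for which $\cS^\pm$ is M\"untz, and put $\nu := \nu_{\cS^\pm}$. By Lemma~\ref{LemAnn}, Proposition~\ref{PropDil} applies with $c_0=c_1=\infty$ and with $\alpha,\beta$ as in Section~\ref{SecProofUAT}. By its part \ref{Dil2} and continuity in $c$, a functional on $X_1$ annihilates all dilations of all $g \in \cS^\pm$ if and only if it annihilates $E(\nu) = \bigcup_g E(\nu_g)$. Thus these two sets have the same closed span in $X_1$, and by rescaling in every $X_R$.

Write $e^+_s(t) := |t|^s$ and $e^-_s(t) := \sgn(t)|t|^s$. It follows that $\overline{W^\pm}$ is the closed span of the ridge functions
\[
x \mapsto \partial_s^j e^\pm_s(\omega^\top x)\big|_{s=\lambda}, \qquad \omega \in \Sph,\quad j<\nu(\lambda).
\]
For $m=1$ this is the claim, since $\ell \leq 1$ and $\re\lambda \geq 0$ exclude the first case in \eqref{EqRule}.

Let $m \geq 2$. These ridge functions depend continuously on $\omega$ as elements of $X$, and a continuous function on $\Sph$ is zero if it is orthogonal to all spherical harmonics. By Fubini's theorem, a continuous functional on $X$ therefore annihilates all of them if and only if it annihilates all averages
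\begin{equation}
\label{EqAvg}
x \mapsto \partial_s^j \int_{\Sph} e^\pm_s(\omega^\top x)\, Y(\omega)\, d\omega\, \Big|_{s=\lambda}, \qquad Y \in \cY_\ell,\quad \ell \in \N_0,\quad j<\nu(\lambda).
\end{equation}
Hence $\overline{W^\pm}$ is the closed span of the functions \eqref{EqAvg}.

By symmetry, the integral in \eqref{EqAvg} vanishes unless $(-1)^\ell=\pm1$. In that case, the Funk-Hecke formula (see \cite{groemer96}) shows that for $\re s>-1$ it equals $\kappa_\ell(s)\,\|x\|^s\, Y(x/\|x\|)$, with the classical multiplier
\[
\kappa_\ell(s) = \frac{2^{1-s}\,\pi^{m/2}\,\Gamma(s+1)}{\Gamma\big(\frac{s-\ell}{2}+1\big)\,\Gamma\big(\frac{s+\ell+m}{2}\big)}.
\]
Indeed, by Rodrigues' formula, $\kappa_\ell(s)$ is a non-zero constant multiple of $\int_0^1 t^s \frac{d^\ell}{dt^\ell}(1-t^2)^{\ell+(m-3)/2}\, dt$. For $\re s>\ell$, integrating by parts $\ell$ times gives a Beta integral, and the duplication formula yields the stated expression. It extends to $\re s>-1$ by analyticity.

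In $\{\re s \geq 0\}$, the function $\kappa_\ell$ vanishes exactly where $\ell-s \in \{2,4,\dots\}$, and these zeros are simple. Let $o \in \{0,1\}$ be its order of vanishing at $\lambda$. By the Leibniz rule, $\partial_s^j\big(\kappa_\ell(s)\|x\|^s\big)|_{s=\lambda}$ is zero if $j<o$. Otherwise, it is $\|x\|^\lambda$ times a polynomial in $\log\|x\|$ of degree exactly $j-o$. Hence, as $j$ ranges over $0,\dots,\nu(\lambda)-1$, these derivatives have the same span as the functions $\|x\|^\lambda(\log\|x\|)^j$ with $j<\nu(\lambda)-o$. This is the rule \eqref{EqRule}.
\end{proof}

\begin{proof}[Proof of Example~\ref{ExTable}]
The parts $\sigma_0^\pm$ are obtained by direct computation. Those that are not polynomials are not M\"untz, by Lemma~\ref{LemTauber} with $k=1$. The Mellin transform of $t^n/2$ has a single simple pole at $n$. For such a part, \eqref{EqRule} admits all degrees $\ell$ of the given parity if $n$ has the opposite parity. This gives all continuous $n$-homogeneous functions of the given parity, by the density of spherical harmonics. If $n$ has the given parity, then \eqref{EqRule} admits only $\ell \leq n$, which gives the homogeneous polynomials of degree $n$. The table now follows from Theorem~\ref{ThmClosure}.

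For the gated networks, we have $\sigma(t) = t/2+\sigma_0^+(|t|)$. Hence every gated neuron is the sum of a quadratic form and an odd function, and the set described in the example is closed. Conversely, taking $v_n$ parallel to $a_n$ gives all bias-free networks with activation function $t\sigma(t)$. Its even part is $t^2/2$, and its odd part $t\sigma_0^+(t)$ is not M\"untz by Lemma~\ref{LemTauber} with $k=2$. Theorem~\ref{ThmClosure} completes the proof.
\end{proof}

\end{document}
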